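# Risk-Sensitive Reinforcement Learning with Unbounded Rewards: The Risk-Sample Tradeoff for Every Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret under the exponential utility in episodic Markov decision processes whose rewards are random, unknown and possibly unbounded. Existing regret bounds assume rewards in $[0,1]$ and in the worst case grow exponentially in $|\beta|H$, where $\beta$ is the risk parameter and $H$ the horizon. We replace the range of the return by its *tail profile* $\psi(t)=\mathbb E[(W-1)^2/(W+t)]$, where $W$ is the exponentiated return normalized to have mean one. Suppose that the profiles lie below an envelope $\Psi$ and that policy values differ by at most $1/|\beta|$. With $S$ states, $A$ actions and $K$ episodes, we show that the minimax regret is
$$\tilde\Theta\Big(\frac1{|\beta|}\min\Big\{K,\ \inf_{t\ge1}\big[K\Psi(t)+HSA\,t\big]\Big\}\Big)$$
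for every $\Psi$, every $K$ and both signs of $\beta$. The two signs are nevertheless different. A single risk-averse algorithm attains all these rates with no knowledge of the tails, whereas no risk-seeking algorithm can do so. For rewards in $[0,1]$ and either sign, the same analysis gives regret $\tilde O\big(|\beta|^{-1}(e^{|\beta|H/2}-1)\sqrt{HSAK}\big)$ with no lower-order term.

## 1 Introduction

In risk-sensitive reinforcement learning (RL) with the exponential utility [7], an agent with total reward $R$ maximizes
$$V=\frac1\beta\log\mathbb E e^{\beta R}.\tag{1}$$
The agent is risk-averse if $\beta<0$ and risk-seeking if $\beta>0$. Fei, Yang, Chen, Wang and Xie [1] gave the first regret bounds for this objective. With deterministic rewards in $[0,1]$ and $T=KH$ steps, their algorithm RSVI has regret
$$\tilde O\Big(\frac{e^{3|\beta|H^2}-1}{|\beta|H^2}\sqrt{H^3S^2AT}\Big).$$
They interpreted the exponential factor as a tradeoff between risk sensitivity and sample efficiency. Later work lowered the exponent to $|\beta|H$ [2, 3, 4].

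These bounds measure risk by the *range* of the return. They are infinite for Gaussian rewards, and they charge a well-concentrated return as much as one driven by rare catastrophes. We ask which property of the return sets the price of risk sensitivity, and whether the agent needs to know it.

Removing the range is difficult for two reasons. First, $e^{\beta R}$ is a product of $H$ dependent factors and may have infinite variance, so truncating individual rewards does not control it well. Second, the regret measures *relative* errors in $\mathbb Ee^{\beta R}$, so additive bonuses proportional to the range cannot be used even in lower-order terms.

We address both difficulties with a scale-free confidence bound and a potential function that telescopes along each trajectory. The resulting guarantees depend on the tail profile of $W=e^{\beta R}/\mathbb Ee^{\beta R}$. For example, let $\beta<0$ and $N=HSA$. Suppose that $\mathbb E|W-1|^\alpha\le\sigma^\alpha$ for every Markov policy and a fixed $\alpha\in(1,2]$, and that policy values differ by at most $D\ge1/|\beta|$. Without knowing $\alpha$, $\sigma$ or $D$, our first algorithm has regret
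$$\tilde O\Big(\min\Big\{KD,\ \frac{\sigma}{|\beta|}N^{1-1/\alpha}K^{1/\alpha}+D(1+\sigma)^{\frac{\alpha}{\alpha-1}}N\Big\}\Big).\tag{2}$$
The range of the rewards appears nowhere in (2), including the hidden logarithms.

**Our contributions.**

- We prove regret bounds for unbounded rewards under an arbitrary tail envelope, with matching lower bounds for every $K$ (Theorems 1, 2 and 4, and Corollary 2).
- We separate the two attitudes to risk. Adaptation to unknown tails is free when $\beta<0$. When $\beta>0$ it has a price, which we determine up to logarithmic factors (Theorem 5).
- In the setting of [1], we halve the exponent in the best worst-case regret bound known to us (Theorem 3).

One gap remains. If $\beta>0$ and $D\gg1/\beta$, our upper and lower bounds for unbounded rewards differ by a factor of up to $\beta D$.

**Related work.** The work [2] uses the exponential Bellman equation, as we do, to obtain regret $\tilde O\big(|\beta|^{-1}(e^{|\beta|H}-1)\sqrt{H^2S^2AK}\big)$, and it also analyzes a Q-learning method. The work [3] obtains this bound by distributional methods and repairs the lower bound of [1]. Hu and Leung [4] prove a worst-case bound with the same exponential factor, and a problem-dependent bound that is near-optimal on a subclass of models. Closest to us, Essakine and Vernade [5] find the optimal exponent for best-policy identification at small accuracy. They observe that $\mathrm{Var}(W)$ drives the leading term of their analysis, although their bonuses and final bound depend on the range. The optimal exponent with a generative model is obtained in [6]. All of these works assume bounded rewards.

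Rates of order $K^{1/\alpha}$ are familiar from risk-neutral bandits and MDPs with heavy-tailed rewards [8, 9, 10]. In bandits, adaptation to an unknown range or moment is costly in general [11, 12, 13] but possible under one-sided assumptions [12, 14]. Our separation between the signs of $\beta$ is a counterpart of that phenomenon, and Theorem 5 follows the pattern of those lower bounds.

We borrow several tools. Our estimator is the dual form of the empirical-likelihood bound used in bandits [15, 16]; see [19] for KL confidence sets in MDPs. Lemma 2(a) is a universal-portfolio argument [17, 18]. Doubling blocks, with a union bound over their completion times, are due to Zhang, Chen, Lee and Du [20]. Our second algorithm tracks accumulated reward as in [21, 22] and damps large observations in the spirit of [26]. The waiting actions in our lower bounds come from [23].

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $N=HSA$. The symbol $\lesssim$ hides universal constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide logarithmic factors.

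## 2 Problem setup

### 2.1 Episodic MDPs with unbounded rewards

The MDP has $S$ states, $A$ actions and horizon $H$. Taking action $a$ in state $s$ at step $h$ produces a real reward and a next state, $(r,s')\sim P_h(\cdot\mid s,a)$. These joint laws are unknown. Our only standing assumption is that $\mathbb Ee^{\beta r}<\infty$ under each of them, so that (1) is finite.

A policy chooses actions deterministically from the history of the current episode. It is *Markov* if it uses only the step and the current state. With $R=\sum_{h\in[H]}r_h$, its value is
$$V_1^\pi(s)=\frac1\beta\log\mathbb E^\pi\big[e^{\beta R}\mid s_1=s\big].$$

### 2.2 Bellman equations and regret

The optimal values satisfy $V^*_{H+1}=0$ and
$$e^{\beta Q_h^*(s,a)}=\mathbb E_{(r,s')\sim P_h(\cdot\mid s,a)}\,e^{\beta[r+V^*_{h+1}(s')]},\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$
By backward induction, a greedy Markov policy $\pi^*$ is optimal among all policies.

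In episode $k$, the environment picks $s_1^k$ from a set $\mathcal S_1$ of initial states, possibly depending on the past, and the agent plays $\pi^k$. We set
$$\Delta_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k),\qquad \mathrm{Regret}(K)=\sum_{k\in[K]}\Delta_k.$$
Throughout, $D$ is an upper bound on the *gaps* $V_1^*(s)-V_1^\pi(s)$ over all $\pi$ and all $s\in\mathcal S_1$. It is not an input to our algorithms. In the setting of [1] one may take $D=H$.

### 2.3 Tail profiles

Fix a policy $\pi$ and an initial state $s$, and let $W=e^{\beta[R-V_1^\pi(s)]}$, so that $\mathbb EW=1$. The *tail profile* is
$$\psi(t)=\mathbb E\,\frac{(W-1)^2}{W+t},\qquad t>0.$$
Up to scaling, this is a divergence of Györfi–Vajda type [24] between the law of the trajectory and its exponential tilt.

An *envelope* is a function $\Psi:[1,\infty)\to[0,\infty)$ such that $\Psi(t)$ is non-increasing and $t\Psi(t)$ is non-decreasing. Every envelope is continuous and satisfies
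$$\Psi(t)\ge\Psi(t_0)\min\{1,t_0/t\}\qquad\text{for all }t,t_0\ge1.\tag{3}$$
A policy *obeys* $\Psi$ if $\psi\le\Psi$ on $[1,\infty)$ for every $s\in\mathcal S_1$.

**Lemma 1.** *Every profile is an envelope on $[1,\infty)$ and tends to $0$ at infinity. For $t\ge1$ and $\alpha\in[1,2]$,*
$$\psi(t)\le\frac{\mathbb E|W-1|^\alpha}{t^{\alpha-1}}\qquad\text{and}\qquad\psi(t)\le\frac{4\,\mathbb E[W\log W]}{\log(1+t)}.$$

*Proof.* The monotonicity properties hold pointwise in $W$. For $t\ge1$ we have $W+t\ge\max\{t,|W-1|\}\ge t^{\alpha-1}|W-1|^{2-\alpha}$. This gives the first bound, and the limit follows by dominated convergence. Partial fractions give the known identity (see [25])
$$x\log x-x+1=\int_0^\infty\frac{u}{(1+u)^2}\cdot\frac{(x-1)^2}{x+u}\,du.$$
Hence $\mathbb E[W\log W]\ge\psi(t)\big[\log(1+t)-\frac t{1+t}\big]\ge\frac14\psi(t)\log(1+t)$ for $t\ge1$. ∎

Our bounds involve two quantities:
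$$\Lambda_\Psi(K,n)=\min\Big\{K,\ \inf_{t\ge1}\,[K\Psi(t)+nt]\Big\},\qquad t_\Psi=\inf\{t\ge1:\Psi(t)\le\tfrac14\},$$
with $\inf\emptyset=\infty$.

## 3 Algorithms

Both algorithms minimize the expectation of a non-negative loss, and they share one estimator. For $z_1,\dots,z_n\ge0$, define
$$\mathsf L(z_1,\dots,z_n)=\sup_{t\ge0}\Big\{e^{-\iota/n}\prod_{i\in[n]}(z_i+t)^{1/n}-t\Big\}.\tag{4}$$
This is a concave maximization in one variable. Its value is non-decreasing in each $z_i$ and lies between $0$ and the sample mean. We use
$$\iota=\log(12NK|\mathcal Y|/\delta),\qquad\Gamma=20N\iota\log_2(2K)=\tilde O(HSA).$$
Here $\delta\in(0,1]$ is the confidence level, and $\mathcal Y$ is a single point for Algorithm 1 and a finite grid for Algorithm 2.

The observations $(r,s')$ at each triple $(h,s,a)$ are divided, in order of arrival, into *blocks* of sizes $1,2,4,\dots$. For a function $f\ge0$, let $\mathsf L^k_{h,s,a}[f]$ be (4) applied to the values of $f$ on the last block completed before episode $k$. It is $0$ if there is no such block. Ties between actions are broken in a fixed order.

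### 3.1 Tail-Adaptive Value Iteration

Algorithm 1 takes an upper bound $\bar r$ on the rewards. When $\beta<0$ we allow $\bar r=\infty$, in which case it uses no prior information about them. Set $m_{H+1}=1$ and, for $h\in[H]$,
$$m_h=e^{\beta(H-h+1)\bar r},\qquad c_h(r)=|e^{\beta r}m_{h+1}-m_h|,$$
where $e^{-\infty}=0$.

> **Algorithm 1 (TAVI).** Input: $K,\delta,\beta,\bar r$. In each episode $k$:
>
> 1. Set $F^k_{H+1}=0$.
> 2. For $h=H,\dots,1$, set $f_h^k(r,s')=c_h(r)+e^{\beta r}F^k_{h+1}(s')$ and $F_h^k(s)=\min_a\mathsf L^k_{h,s,a}[f_h^k]$ for all $s$.
> 3. For $h=1,\dots,H$, take an action attaining $F_h^k(s_h)$ and record $(r_h,s_{h+1})$.

**Mechanism of Algorithm 1.** The number $F_h^k(s)$ is a lower confidence bound on $|e^{\beta V_h^*(s)}-m_h|$, the distance from the best conceivable utility. Optimism therefore needs only a *lower* bound on the mean of a non-negative variable. Such a bound exists without tail assumptions, because unseen large values can only raise the mean.

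### 3.2 Tail-Tuned Value Iteration

If $\beta>0$ and the rewards are unbounded, an unseen large reward can make any action optimal. The agent must decide how rare an event to look for, and a parameter $\tau\ge1$ expresses this choice.

Algorithm 2 assumes non-negative rewards and a known bound $\bar V\ge\max_{s\in\mathcal S_1}V_1^*(s)$, which affects the regret only through $\iota$. Let $\eta=1/(\beta K(H+1))$, and let $\mathcal Y$ consist of the multiples of $\eta$ from $-\eta\lceil\bar V/\eta\rceil$ to $\bar y=\eta\lceil\log(3K^2)/(\beta\eta)\rceil$. Define
$$U(y,r)=\min\{y+\eta\lfloor r/\eta\rfloor,\ \bar y\},\qquad\ell(y)=\frac{2\tau+1}{2\tau+e^{\beta y}}.$$

> **Algorithm 2 (TTVI).** Input: $K,\delta,\beta>0,\bar V,\tau$. In each episode $k$:
>
> 1. Set $F^k_{H+1}(s,y)=\ell(y)$.
> 2. For $h=H,\dots,1$, set $f^k_{h,y}(r,s')=F^k_{h+1}(s',U(y,r))$ and $F_h^k(s,y)=\min_a\mathsf L^k_{h,s,a}[f^k_{h,y}]$ for all $s$ and $y\in\mathcal Y$.
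> 3. Let $y_1$ be the smallest $y\in\mathcal Y$ with $F_1^k(s_1^k,y)\le1+3/K$.
> 4. For $h=1,\dots,H$, take an action attaining $F_h^k(s_h,y_h)$, record $(r_h,s_{h+1})$, and set $y_{h+1}=U(y_h,r_h)$.

**Mechanism of Algorithm 2.** The number $-y_1$ is the highest target value that still appears attainable, and $y_h$ tracks the accumulated reward minus this target. The loss $\ell$ is nearly affine in $e^{\beta y}$ until $e^{\beta y}$ reaches order $\tau$, and then it flattens. Backward induction gives $F_h^k(s,y)\le1$ for $y\ge0$, so Step 3 is well defined and $y_1\le0$.

**Comparison of Algorithms 1 and 2.** Algorithm 1 plays Markov policies, while Algorithm 2 carries one number through the episode. Like RSVI, and unlike the Q-learning method of [1], both store past observations.

## 4 Main results

### 4.1 Regret upper bounds

We begin with the risk-averse case.

**Theorem 1.** *Let $\beta<0$, and run Algorithm 1 with $\bar r=\infty$ or with any valid upper bound on the rewards. With probability at least $1-\delta$, simultaneously for every envelope $\Psi$ obeyed by $\pi^1,\dots,\pi^K$,*
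$$\mathrm{Regret}(K)\le\frac8{|\beta|}\Lambda_\Psi(K,\Gamma)+D\min\{K,\ 16\,t_\Psi\Gamma\}.$$

See Appendix C for the proof. There are finitely many Markov policies, so Lemma 1 always provides a common envelope that tends to zero. The bound is therefore $o(K)$ under the standing assumption alone.

In the risk-seeking case, only the tail of an optimal policy matters.

**Theorem 2.** *Let $\beta>0$, let the rewards be non-negative, and let $V_1^*\le\bar V$ on $\mathcal S_1$. Suppose that some optimal policy obeys an envelope $\Psi$ with $\Psi(\tau)\le\frac12$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}(K)\le\frac{2K\Psi(\tau)}\beta+24\Big(D+\frac1\beta\Big)\tau\Gamma.$$

See Appendix D for the proof. Moment conditions give explicit rates.

**Corollary 1.** *Let $\Psi(t)=\sigma^\alpha t^{1-\alpha}$ with $\alpha\in(1,2]$ and $\sigma>0$, so that $t_\Psi=\max\{1,(4\sigma^\alpha)^{1/(\alpha-1)}\}$. In the setting of Theorem 1,*
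$$\mathrm{Regret}(K)\lesssim\frac\sigma{|\beta|}\Gamma^{1-1/\alpha}K^{1/\alpha}+\Big(D+\frac1{|\beta|}\Big)t_\Psi\Gamma.$$
*In the setting of Theorem 2, a suitable $\tau$ gives the same bound with the first term multiplied by $(1+\beta D)^{1-1/\alpha}$.*

*Proof.* In Theorem 1, evaluate the infimum at $t=\max\{1,\sigma(K/\Gamma)^{1/\alpha}\}$. In Theorem 2, take $\tau=\max\{t_\Psi,\sigma(K/\Gamma')^{1/\alpha}\}$ with $\Gamma'=(1+\beta D)\Gamma$. ∎

By Lemma 1, the corollary applies when $\mathbb E|W-1|^\alpha\le\sigma^\alpha$, which proves (2).

As an illustration, let $\beta<0$ and suppose that each Markov policy has a sub-Gaussian return with variance proxy $v\le1/\beta^2$. Jensen's inequality gives $\mathbb EW^2\le\mathbb Ee^{2\beta(R-\mathbb ER)}\le e^{2\beta^2v}$, so we may take $\alpha=2$ and $\sigma^2=7\beta^2v$. For $v=D=H$ and $|\beta|=H^{-1/2}$, the regret is $\tilde O(\sqrt{H^2SAK}+H^2SA)$. The worst-case bounds of [1, 2, 3, 4] are at least exponential in $\sqrt H$ here, even if the rewards lie in $[0,1]$.

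When the range is all that is known, Algorithm 1 also improves those bounds directly.

**Theorem 3.** *Let the rewards lie in $[0,1]$, and run Algorithm 1 with $\bar r=1$. For every $\beta\ne0$ and $K\ge1$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le18\,\frac{e^{|\beta|H/2}-1}{|\beta|}\sqrt{K\Gamma}.$$

See Appendix E for the proof. For $|\beta|\le1$ and $H\ge2$, this matches the lower bound $\Omega\big(|\beta|^{-1}(e^{|\beta|(H-1)/2}-1)\sqrt{SAT}\big)$ stated in [4], up to logarithmic factors. As $\beta\to0$, it becomes the optimal risk-neutral rate $\tilde O(\sqrt{H^3SAK})$ of [20].

All three theorems follow from one inequality, Lemma 3. It compares the loss of the played policy with its optimistic estimate through the bounded functions $z\mapsto z/(z+t)$. The inequality holds for all $t$ at once, and its errors sum to at most $\Gamma$. The scale $t$ can thus be chosen in the analysis, which is why Algorithm 1 adapts.

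### 4.2 Regret lower bounds

The lower bounds allow the algorithm to choose $\pi^k$ at random. An instance consists of an MDP and a sequence of initial states.

**Theorem 4.** *Let $S\ge3$, $A\ge2$, $H\ge4$, $K\ge1$ and $\beta\ne0$. Fix an envelope $\Psi$ and an algorithm.*

*(a) There is an instance with gaps at most $1/|\beta|$, in which all policies obey $\Psi$, such that*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\Lambda_\Psi(K,N)}{1152\,|\beta|}.$$
*Its rewards are deterministic and non-negative, and they lie in $[0,1]$ if $|\beta|H\ge2\log(e+K/N)$. If $\beta>0$, then $V_1^*\le1/\beta$ on $\mathcal S_1$.*

*(b) For each $D>0$ there is an instance with gaps at most $D$, in which all policies obey $8\Psi$, such that*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac D{288}\min\{K,\ t_\Psi N\}.$$

See Appendix F for the proof. Parts (a) and (b) correspond to the two terms of Theorem 1. Take $\Psi(t)=\sigma^\alpha t^{1-\alpha}$, and apply (a) to $\Psi$ and (b) to $\Psi/8$. This shows that (2) is the risk-averse minimax rate for this envelope for all $K$ and all $D\ge1/|\beta|$, up to logarithms and constants depending on $\alpha$. For general envelopes we obtain the following characterization.

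**Corollary 2.** *Let $S\ge3$, $A\ge2$ and $H\ge4$. Consider the instances with gaps at most $1/|\beta|$ in which all Markov policies obey $\Psi$. If $\beta>0$, also require non-negative rewards and $V_1^*\le\bar V$ on $\mathcal S_1$, for a given $\bar V\ge1/\beta$. The minimax expected regret over this class is $\tilde\Theta(\Lambda_\Psi(K,N)/|\beta|)$.*

*Proof.* Theorem 4(a) is the lower bound. For the upper bound, take $\delta=1/K$ and note that $1\le\Lambda_\Psi(K,\Gamma)\le(\Gamma/N)\Lambda_\Psi(K,N)$.

If $\beta<0$, use Theorem 1 and $\min\{K,t_\Psi\Gamma\}\le4\Lambda_\Psi(K,\Gamma)$. The latter follows by treating $t<t_\Psi$ and $t\ge t_\Psi$ separately.

If $\beta>0$, let $\tau$ minimize $K\Psi(\tau)+\tau\Gamma$. When the minimum is at most $K/2$, Theorem 2 applies. Otherwise the trivial bound $K/\beta$ suffices. ∎

Algorithm 2 uses $\Psi$ to choose $\tau$. The last theorem shows that such knowledge is necessary.

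**Theorem 5.** *Let $\beta>0$, $S\ge3$, $A\ge2$, $H\ge2\lceil\log_2S\rceil$ and $\tau\ge1$. Consider instances with non-negative rewards and $V_1^*\le1/\beta$ on $\mathcal S_1$. Suppose that an algorithm has expected regret at most $\tau N/\beta$ on all such instances whose transitions and rewards are deterministic. Then for every envelope $\Psi$ there is such an instance, not necessarily deterministic, in which all policies obey $\Psi$ and*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{K\min\{1,\Psi(\tau)\}}{512\,\beta}.$$

See Appendix G for the proof. For $D=1/\beta$, the tradeoff between the two terms of Theorem 2 is therefore optimal at every $\tau$, up to logarithms.

In particular, a risk-seeking agent with regret $\tilde O(N/\beta)$ on deterministic problems must have regret $\tilde\Omega(K/\beta)$ under the envelope $1/t$. With gaps at most $1/|\beta|$, a risk-averse agent running Algorithm 1 has regret $\tilde O(N/|\beta|)$ on the first class and $\tilde O(\sqrt{NK}/|\beta|)$ on the second.

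# Appendices

## A Preliminaries

For $t>0$ and $z\ge0$, let $\phi_t(z)=z/(z+t)$. This function is increasing and concave in $z$, with values in $[0,1)$.

**Fact 1.** *If $c\ge0$, $w>0$ and $t'=(c+t)/w$, then $\phi_t(c+wz)=\frac c{c+t}+\frac t{c+t}\phi_{t'}(z)$.*

This is a direct computation. It has the following consequence for a random variable $Z\ge0$ and constants $z,\varepsilon\ge0$. If $\mathbb E\phi_t(Z)\le\phi_t(z)+\varepsilon$ for all $t>0$, then $\mathbb E\phi_t(c+wZ)\le\phi_t(c+wz)+\varepsilon$ for all $t>0$.

**Fact 2.** *If $W\ge0$ has mean one and profile $\psi$, then $\mathbb E\frac1{W+t}=\frac1{1+t}+\frac{\psi(t)}{(1+t)^2}$.*

To see this, take expectations in $\frac1{W+t}=\frac1{1+t}-\frac{W-1}{(1+t)^2}+\frac{(W-1)^2}{(1+t)^2(W+t)}$.

**Fact 3.** *For $x\ge0$ we have $x\le(1+x)(1-e^{-x})$. In particular, $x\le2(1-e^{-x})$ if $e^{-x}\ge\frac12$.*

This is a rearrangement of $e^{-x}\le1/(1+x)$.

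## B Proof warmup for Theorems 1–3

### B.1 Concentration of the estimator

**Lemma 2.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. and non-negative with finite mean $\mu$, and let $\mathsf L=\mathsf L(Z_1,\dots,Z_n)$.*

*(a) $\mathbb P(\mathsf L>\mu)\le(n+1)e^{-\iota}$.*

*(b) For $x\ge0$, with probability at least $1-e^{-x}$,*
$$\mathbb E\phi_t(Z)\le\phi_t(\mathsf L)+\frac{\iota+x}n\qquad\text{for all }t>0.$$

*Proof.* (a) The case $\mu=0$ is trivial. Otherwise, $\mathsf L>\mu$ implies $\prod_i\frac{Z_i+t}{\mu+t}>e^\iota$ for some $t\ge0$. Let $\theta=\mu/(\mu+t)$, and let $E_j$ be the $j$-th elementary symmetric polynomial in $Z_1/\mu,\dots,Z_n/\mu$. Then
$$\prod_i\frac{Z_i+t}{\mu+t}=\sum_{j=0}^n\theta^j(1-\theta)^{n-j}E_j\le\sum_{j=0}^n\binom nj^{-1}E_j.$$
The right side does not depend on $t$ and has mean $n+1$. Markov's inequality proves the claim.

(b) Let $\gamma=(\iota+x)/n$, $g_t=\mathbb E[1/(Z+t)]$ and $\mu_t=e^{-\gamma}/g_t-t$. By (4), the event $\mathsf L<\mu_t$ implies
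$$\prod_i\frac1{g_t\,(Z_i+t)}>e^x.$$
This product has mean one, so $\mathbb P(\mathsf L<\mu_t)\le e^{-x}$. The numbers $\mu_t$ are deterministic, so these events are nested and $\mathbb P(\mathsf L<\sup_{t>0}\mu_t)\le e^{-x}$. Outside this event, for every $t>0$,
$$1-\mathbb E\phi_t(Z)=tg_t\ge e^{-\gamma}\frac t{\mathsf L+t}\ge1-\phi_t(\mathsf L)-\gamma.\qquad∎$$

### B.2 The key inequality

Both algorithms have the form
$$f^k_{h,y}(r,s')=c_h(r)+w(r)F^k_{h+1}(s',U(y,r)),\qquad F_h^k(s,y)=\min_a\mathsf L^k_{h,s,a}[f^k_{h,y}],\tag{5}$$
with $F^k_{H+1}(s,y)=\ell(y)$. In Algorithm 1, $\mathcal Y$ is a point, $w(r)=e^{\beta r}$ and $\ell=0$. In Algorithm 2, $c_h=0$ and $w=1$.

With $w_{<h}=\prod_{i<h}w(r_i)$, define the loss of an episode by
$$Y=\sum_{h\in[H]}w_{<h}\,c_h(r_h)+w_{<H+1}\,\ell(y_{H+1}).$$
Define $f^*$ and $F^*$ by (5) with exact expectations in place of $\mathsf L$. By backward induction, $F_1^*(s,y)=\min_\pi\mathbb E^\pi[Y\mid s_1=s,\,y_1=y]$. All these functions are integrable under the standing assumption.

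For Algorithm 1, the numbers $e^{\beta r_h}m_{h+1}-m_h$ are all non-negative if $\beta<0$ and all non-positive if $\beta>0$. The sum defining $Y$ therefore telescopes, and
$$Y=|e^{\beta R}-m_1|,\qquad F_1^*(s)=|e^{\beta V_1^*(s)}-m_1|.\tag{6}$$

Let $\mathbb E_k$ denote expectation over episode $k$, given the earlier episodes and $s_1^k$.

**Lemma 3.** *For either algorithm, there are random variables $\varepsilon_k\ge0$ such that the following hold together with probability at least $1-\delta$:*

*(i) $F_h^k\le F_h^*$ for all $k$ and $h$;*

*(ii) $\mathbb E_k\phi_t(Y)\le\phi_t\big(F_1^k(s_1^k,y_1^k)\big)+\varepsilon_k$ for all $k$ and all $t>0$;*

*(iii) $\sum_k\varepsilon_k\le\Gamma$.*

*Proof.* Generate in advance an i.i.d. sequence from $P_h(\cdot\mid s,a)$ for each triple, independently across triples, and reveal its next entry at each visit. This does not change the law of the interaction. Only blocks of size at most $K$ can be used, and their number $M$ satisfies $N\le M\le N\log_2(2K)$. For a block $b$, let $n_b$ be its size, $P_b$ the expectation under its sampling law, and $\mathsf L_b$ its estimator.

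**Optimism.** The functions $f^*_{h,y}$ are deterministic, and $\sum_b(n_b+1)\le4NK$. By Lemma 2(a), with probability at least $1-4NK|\mathcal Y|e^{-\iota}=1-\delta/3$, we have $\mathsf L_b[f^*_{h,y}]\le P_bf^*_{h,y}$ for all $h$, all $y$ and all blocks $b$ at step $h$. Since $\mathsf L$ is monotone, and triples without a completed block receive the estimate $0$, claim (i) follows by backward induction.

**Telescoping.** Define the *defect*
$$d_b(f)=\sup_{t>0}\big[P_b\phi_t(f)-\phi_t(\mathsf L_b[f])\big]_+\in[0,1].$$
Let $\rho_h^k=d_b(f^k_{h,y_h^k})$, where $b$ is the block in use at $(h,s_h^k,a_h^k)$ in episode $k$. If there is none, let $\rho_h^k=1$. In either case $\rho_h^k$ is determined before the outcome of step $h$ is drawn. Set $\varepsilon_k=\mathbb E_k\sum_h\rho_h^k$.

Within episode $k$, let $C_h=\sum_{i<h}w_{<i}c_i(r_i)$ and $X_h=C_h+w_{<h}F_h^k(s_h,y_h)$. Then $X_1=F_1^k(s_1,y_1)$ and $X_{H+1}=Y$. Because the action is greedy,
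$$X_h=C_h+w_{<h}\,\mathsf L^k_{h,s_h,a_h}[f^k_{h,y_h}],\qquad X_{h+1}=C_h+w_{<h}\,f^k_{h,y_h}(r_h,s_{h+1}).$$
By Fact 1, the conditional mean of $\phi_t(X_{h+1})$ given the history up to $a_h$ is at most $\phi_t(X_h)+\rho_h^k$. Summing over $h$ proves (ii).

**Total defect.** The functions $f^k_{h,y}$ depend on the data. We handle this dependence as in [20]. A *schedule* $\omega$ assigns to each block a completion episode in $\{1,\dots,K-1,\infty\}$, so there are $K^M$ schedules.

For a fixed $\omega$, run (5) for episode $k$ using, at each triple, the largest block that $\omega$ declares complete before $k$. Call the resulting functions $f^{k,\omega}_{h,y}$. They depend only on the pre-generated data at steps *after* $h$. For a block $b$ at step $h$, let
$$\xi_b^\omega=\Big(n_b\max_{k,y}d_b(f^{k,\omega}_{h,y})-2\iota\Big)_+.$$

Condition on the data at steps after $h$. The variables $\xi_b^\omega$ at step $h$ are then independent, since the blocks are disjoint. Lemma 2(b) and a union bound over $(k,y)$ give
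$$\mathbb P(\xi_b^\omega>x)\le K|\mathcal Y|e^{-\iota-x}\le e^{-x}\qquad(x\ge0).$$
Hence each $e^{\xi_b^\omega/2}$ has conditional mean at most $2$. Integrating out steps $1,2,\dots,H$ in this order yields $\mathbb E\exp(\frac12\sum_b\xi_b^\omega)\le2^M$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$, every schedule satisfies
$$\sum_b\xi_b^\omega\le2M\log(2K)+2\log(3/\delta)\le2M\iota.$$

Apply this to the realized schedule, for which $f^{k,\omega}_{h,y}=f^k_{h,y}$. Each triple is visited at most once without a completed block. Block $b$ is in use for at most $2n_b$ visits, the size of the next block. Therefore
$$\sum_{k,h}\rho_h^k\le N+2\sum_b(2\iota+\xi_b^\omega)\le9M\iota.$$

Finally, $e^{-x}\le1-x/2$ on $[0,1]$, so $\mathbb E_k\exp\big(\frac{\varepsilon_k}{2H}-\frac1H\sum_h\rho_h^k\big)\le1$. Multiply over $k$ and apply Markov's inequality. With probability at least $1-\delta/3$,
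$$\sum_k\varepsilon_k\le2\sum_{k,h}\rho_h^k+2H\log(3/\delta).$$
The last two displays give $\sum_k\varepsilon_k\le20M\iota\le\Gamma$, which is (iii). ∎

Appendices C–E work on the event of Lemma 3.

## C Proof of Theorem 1

Fix $k$. Let $W$ and $\psi_k$ be the normalized exponentiated return and the profile of $\pi^k$ from $s_1^k$, and let $u=e^{-|\beta|\Delta_k}$.

Since $\beta<0$, equation (6) gives $m_1+Y=e^{\beta R}$ and $m_1+F_1^*=e^{\beta V_1^*}$. Combine parts (i) and (ii) of Lemma 3, and apply Fact 1 to the map $z\mapsto(m_1+z)e^{-\beta V_1^{\pi^k}(s_1^k)}$. We obtain
$$\mathbb E_k\phi_t(W)\le\phi_t(u)+\varepsilon_k\qquad\text{for all }t>0.$$
By Fact 2 and $u\le1$,
$$\mathbb E_k\phi_t(W)=\phi_t(1)-\frac{t\,\psi_k(t)}{(1+t)^2},\qquad\phi_t(1)-\phi_t(u)=\frac{t(1-u)}{(1+t)(u+t)}\ge\frac{t(1-u)}{(1+t)^2}.$$
Since $(1+t)^2/t\le4t$ for $t\ge1$, it follows that
$$g_k:=1-e^{-|\beta|\Delta_k}\le\psi_k(t)+4t\varepsilon_k\qquad\text{for all }t\ge1.\tag{7}$$
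Summing (7), and also using $g_k\le1$, gives $\sum_kg_k\le4\Lambda_\Psi(K,\Gamma)$.

If $g_k\le\frac12$, Fact 3 gives $\Delta_k\le2g_k/|\beta|$. These episodes contribute at most $8\Lambda_\Psi(K,\Gamma)/|\beta|$.

If $g_k>\frac12$ and $t_\Psi<\infty$, then (7) at $t=t_\Psi$ gives $\varepsilon_k>1/(16t_\Psi)$. There are thus at most $\min\{K,16t_\Psi\Gamma\}$ such episodes, a bound that is trivial when $t_\Psi=\infty$. Each of them contributes at most $D$. ∎

## D Proof of Theorem 2

If $\tau>K$, the claim follows from $\mathrm{Regret}(K)\le KD$, so assume $\tau\le K$. Fix $k$ and set
$$u=1-\Psi(\tau)\in[\tfrac12,1],\qquad v=V_1^*(s_1^k)+\beta^{-1}\log u.$$
By Fact 3, $0\le V_1^*(s_1^k)-v\le2\Psi(\tau)/\beta$.

**The target is at least $v$.** We claim that $-y_1^k\ge v$. Since $y_1^k\le0$, we may assume $v>0$.

Let $\pi^*$ be an optimal policy obeying $\Psi$, and let $W$ and $\psi$ refer to $\pi^*$ from $s_1^k$. Put $t=2\tau u\ge\tau$, so that $\psi(t)\le\Psi(\tau)=1-u$. Since $e^{\beta(R-v)}=W/u$, Fact 2 gives
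$$\mathbb E^{\pi^*}\ell(R-v)=(t+u)\,\mathbb E\frac1{W+t}\le\frac{[1+t-(1-u)]\,[1+t+(1-u)]}{(1+t)^2}\le1.$$

Run $\pi^*$ with initial memory $y^\circ=-\eta\lceil v/\eta\rceil\in\mathcal Y$. Because the rewards are non-negative, either $y_{H+1}=\bar y$ or $y_{H+1}\ge R-v-(H+1)\eta$. The function $\ell$ is decreasing, $\log\ell$ is $\beta$-Lipschitz, and $\ell(\bar y)\le(2\tau+1)/(3K^2)\le1/K$. Hence
$$\ell(y_{H+1})\le e^{1/K}\ell(R-v)+1/K.$$
Lemma 3(i) now gives
$$F_1^k(s_1^k,y^\circ)\le F_1^*(s_1^k,y^\circ)\le e^{1/K}+1/K\le1+3/K.$$
Thus $y_1^k\le y^\circ\le-v$, as claimed.

**The played policy nearly attains $v$.** Under $\pi^k$ we have $y_{H+1}\le R-v$, so $Y\ge\ell(R-v)$. With $x=(e^{\beta(R-v)}-1)/(2\tau+1)>-1$,
$$\phi_1(Y)\ge\phi_1(\ell(R-v))=\frac1{2+x}\ge\frac12-\frac x4.$$
On the other hand, Lemma 3(ii) and Step 3 of Algorithm 2 give
$$\mathbb E_k\phi_1(Y)\le\phi_1(1+3/K)+\varepsilon_k\le\tfrac12+\tfrac1K+\varepsilon_k.$$
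Let $z_k=(v-V_1^{\pi^k}(s_1^k))_+$, which is at most $D$. The last two displays imply
$$1-e^{-\beta z_k}\le4(2\tau+1)(\varepsilon_k+1/K)\le12\tau(\varepsilon_k+1/K).$$
By Fact 3, $z_k\le12\tau(D+1/\beta)(\varepsilon_k+1/K)$. We also have $\Delta_k\le2\Psi(\tau)/\beta+z_k$. Summing over $k$ and using $\sum_k\varepsilon_k+1\le2\Gamma$ completes the proof. ∎

## E Proof of Theorem 3

Fix $k$. By (6), $\tilde Y=Y/|e^{\beta H}-1|$ lies in $[0,1]$. Let
$$\mu=\mathbb E_k\tilde Y,\qquad\mu^*=\frac{F_1^*(s_1^k)}{|e^{\beta H}-1|},\qquad g=\mu-\mu^*.$$
If $g=0$ then $\Delta_k=0$, so assume $g>0$. Since $\phi_t(\tilde Y)\ge\tilde Y/(1+t)$, Lemma 3 and Fact 1 give, for all $t>0$,
$$\varepsilon_k\ge\frac\mu{1+t}-\frac{\mu^*}{\mu^*+t}=\frac{tg-\mu^*(1-\mu)}{(1+t)(\mu^*+t)}.$$
Let $q=\mu(1-\mu^*)=g+\mu^*(1-\mu)$ and take $t=2q/g$. The numerator is at least $q$ and the denominator is at most $(3q/g)^2$. Hence $g\le3\sqrt{q\varepsilon_k}$.

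Set $(x,x')=(\mu,\mu^*)$ if $\beta<0$, and $(x,x')=(1-\mu^*,1-\mu)$ if $\beta>0$. In both cases $x-x'=g$ and $q\le x$, so
$$\sqrt x-\sqrt{x'}\le g/\sqrt x\le3\sqrt{\varepsilon_k}.$$
With $c=e^{|\beta|H}-1$, equation (6) gives
$$|\beta|\Delta_k=\log(1+cx)-\log(1+cx').$$

On $[0,1]$, the derivative of $z\mapsto\log(1+cz^2)$ is at most $\min\{2c,\sqrt c\}$. Write $\kappa=e^{|\beta|H/2}-1$, so that $c=\kappa^2+2\kappa$. Then $2c\le6\kappa$ if $\kappa\le1$, and $\sqrt c\le2\kappa$ if $\kappa\ge1$. Therefore $|\beta|\Delta_k\le18\kappa\sqrt{\varepsilon_k}$. The Cauchy–Schwarz inequality and Lemma 3(iii) finish the proof. ∎

## F Proof of Theorem 4

Our instances have two-point returns. Suppose that $e^{\beta R}$ is proportional to $1+(\theta/p)X$, where $X\sim\mathrm{Ber}(p)$ and $\theta>0$. Then $W-1=\gamma(X/p-1)$ with $\gamma=\theta/(1+\theta)$. Lemma 1 with $\alpha=1$ and $\alpha=2$ gives
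$$\psi(t)\le(1-p)\min\Big\{2\gamma,\ \frac{\gamma^2}{pt}\Big\}\qquad(t\ge1).\tag{8}$$

**Lemma 4.** *Let $p\in(0,1]$ and $\Delta>0$, and define $B>0$ by $p(e^{|\beta|B}-1)=e^{|\beta|\Delta}-1$. For every algorithm there is an instance with gaps at most $\Delta$ and deterministic rewards in $[0,2B/H]$ such that*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac\Delta{288}\min\{K,N/p\}.$$
*All its profiles satisfy (8) with $\gamma=1-e^{-|\beta|\Delta}$. If $\beta>0$, then $V_1^*=\Delta$ on $\mathcal S_1$.*

*Proof.* Let $H_0=\lfloor H/2\rfloor$. There are two absorbing states $s_+$ and $s_-$. The other $S-2$ states form $\mathcal S_1$ and are presented cyclically. The only nonzero reward is $B/(H-H_0)$, paid in $s_+$ at each step $h>H_0$.

In a state $s\in\mathcal S_1$, action $1$ keeps the state unchanged at steps $h<H_0$. Each pair $(h,a)$ with $h\le H_0$ and $a\ne1$ is an *arm*, so each such state has $m=H_0(A-1)\ge2$ arms. One arm $I_s$ is special, and the $I_s$ are independent and uniform. The pair $(H_0,1)$ behaves like an ordinary arm. An arm leads to $s_+$ with the following probability, and to $s_-$ otherwise.

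| | ordinary arm | special arm |
|---|---|---|
| $\beta>0$ | $0$ | $p$ |
| $\beta<0$ | $1-p$ | $1$ |

A policy has gap $\Delta$ from $s$ unless it selects $I_s$. Each return is constant or has the two-point form above with $\theta=e^{|\beta|\Delta}-1$. This proves all claims except the regret bound.

Fix $s$, and couple the interaction with a reference run in which $s$ has no special arm. In each episode started at $s$, both runs use the same $\mathrm{Ber}(p)$ coin for the event of probability $p$ in the table. All other randomness is also shared. The runs agree until $I_s$ is selected in an episode whose coin equals one.

The reference run and the coins are independent of $I_s$. Therefore, in the $j$-th episode started at $s$, the actual run selects $I_s$ with probability at most
$$\frac1m+\frac{(j-1)p}m.$$
This is at most $\frac34$ for $j\le\lceil m/(4p)\rceil$. Since $(S-2)m\ge N/18$, the expected number of episodes with gap $\Delta$ is at least $\frac14\min\{K,N/(72p)\}$. Some fixed choice of the special arms attains this average. ∎

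**Part (a).** Suppose first that $\min\{1,\Psi(1)\}\le N/K$. Then $\Lambda_\Psi(K,N)\le2\min\{K,N\}$. Apply Lemma 4 with $p=1$ and $\Delta=B=1/|\beta|$. All profiles vanish, and the regret bound follows.

Otherwise, continuity gives $t_0\in(1,K/N]$ with $\min\{1,\Psi(t_0)\}=Nt_0/K$, and hence $\Lambda_\Psi(K,N)\le2Nt_0$. Take $p=N/K$, and choose $\Delta$ so that $\gamma=pt_0/2\le\frac12$. Then $\gamma\le|\beta|\Delta\le\log2$. By (8) and (3),
$$\psi(t)\le pt_0\min\{1,t_0/t\}\le\Psi(t_0)\min\{1,t_0/t\}\le\Psi(t).$$
Lemma 4 gives expected regret at least
$$\frac{K\gamma}{288|\beta|}=\frac{Nt_0}{576|\beta|}\ge\frac{\Lambda_\Psi(K,N)}{1152|\beta|}.$$
Moreover, $e^{|\beta|B}=1+\frac\gamma{(1-\gamma)p}\le1+t_0$. In both cases $|\beta|B\le\log(e+K/N)$, which gives the claim about rewards in $[0,1]$.

**Part (b).** Let $t_1=\min\{t_\Psi,K\}$, and apply Lemma 4 with $p=1/t_1$ and $\Delta=D$. This gives the stated regret. If $t_1=1$, all profiles vanish. Otherwise $\Psi(t_1)\ge\frac14$, and (8) and (3) give $\psi(t)\le2\min\{1,t_1/t\}\le8\Psi(t)$. ∎

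## G Proof of Theorem 5

We may assume $\Psi(\tau)>0$. Set
$$\epsilon=\frac{\min\{1,\Psi(\tau)\}}{32},\qquad\Delta=\frac\epsilon{4\beta},\qquad p=\frac\epsilon{128\tau}.$$

We first build a deterministic instance $\mathcal M_0$ with a single initial state. During the first $\lceil\log_2S\rceil$ steps, binary choices let the agent move to any of $S-1$ states, reusing the states from step to step. At each later step, action $1$ keeps the state unchanged, and every other action leads to the remaining state, which is absorbing. Call each triple of the latter kind an *arm*. The number of arms is
$$m=(H-\lceil\log_2S\rceil)(S-1)(A-1)\ge\max\{2,N/8\}.$$
The only nonzero reward is $\Delta$, paid for action $1$ at step $H$ outside the absorbing state.

Let $n_i$ be the number of episodes in which arm $i$ is played. Each such episode costs $\Delta$ in $\mathcal M_0$, so the hypothesis gives $\sum_i\mathbb E_{\mathcal M_0}n_i\le\min\{K,4\tau N/\epsilon\}$. Hence some arm $i$ satisfies
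$$\mathbb E_{\mathcal M_0}n_i\le\min\{K/2,\ 32\tau/\epsilon\}.$$

Form $\mathcal M_i$ by letting this arm pay a positive reward with probability $p$, chosen so that its value is $2\Delta\le1/\beta$. The profile of this arm satisfies (8) with $\gamma=1-e^{-2\beta\Delta}\le\epsilon/2$. By (3),
$$\psi(t)\le\min\{\epsilon,\ 32\epsilon\tau/t\}\le\Psi(\tau)\min\{1,\tau/t\}\le\Psi(t).$$
All other policies have constant returns, so every policy obeys $\Psi$.

Couple the runs on $\mathcal M_0$ and $\mathcal M_i$ so that they agree until the new reward is first paid. This happens with probability at most $p\,\mathbb E_{\mathcal M_0}n_i\le\frac14$. Therefore
$$\mathbb E_{\mathcal M_i}n_i\le\mathbb E_{\mathcal M_0}n_i+K/4\le3K/4.$$
In $\mathcal M_i$, every episode that does not play arm $i$ costs at least $\Delta$. The expected regret is thus at least
$$\frac{K\Delta}4=\frac{K\min\{1,\Psi(\tau)\}}{512\,\beta}.\qquad∎$$
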